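# A SHORT PROOF OF THE SIMULTANEOUS APPROXIMATION ORDER IN $C^1[0,1]$ BY A FEEDFORWARD NEURAL NETWORK

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hahm and Hong estimated the error with which a network of $n+1$ smooth neurons approximates a function in $C^1[0,1]$ together with its derivative. We give a short, constructive and self-contained proof in which one argument yields both estimates, with the constant 3. We also point out an exception that their statement needs, and show that the method improves the scale $1/\sqrt n$ to $1/n$.

*AMS Mathematics Subject Classification:* 41A10, 41A25, 41A28, 41A30

*Key words and phrases:* Simultaneous approximation, feedforward neural network, Bernstein polynomial, Vandermonde matrix

## 1. Introduction

The complexity problem for neural networks asks how the error of approximation depends on the number of neurons. We consider networks

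$$N_{n,h}(x)=\sum_{j=0}^{n}c_j\,\sigma(jhx+a),\qquad c_j\in\mathbb R,\quad 0<h\le 1, \tag{1.1}$$

where $\sigma\in C^\infty(\mathbb R)$ and $\sigma^{(m)}(a)\neq0$ for every $m\ge0$. Hahm and Hong [4, Theorem 3.3] used these networks to approximate $f\in C^1[0,1]$ and $f'$ at the same time. Their errors are bounded by the moduli of continuity of $f$ and $f'$ at the scales $1/\sqrt n$ and $1/\sqrt{n-1}$.

Their proof has four parts. They quote Popoviciu's estimate for the Bernstein polynomial from [6]. They prove a second estimate for its derivative by computing binomial moments and splitting the error into two sums. They approximate each monomial by a higher-order difference quotient of $\sigma$. Finally, they differentiate these quotients and expand the result into three double sums. Related work follows the same lines. In [1] and [8], the derivative of the Bernstein polynomial is compared with the Bernstein polynomial of $f'$. Difference quotients are used by Mhaskar [7] and Pinkus [10], and Park and Wojtowytsch [9] treat derivatives by invoking the convergence of these quotients in $C^k$.

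In this paper, two observations replace the four parts. First, the Bernstein polynomial and its derivative are the expected values of $f$ and $f'$ at an average of $n$ independent variables, and a single bound covers both. Second, a network (1.1) with prescribed derivatives of orders $0,\dots,n$ at the origin has coefficients $O(h^{-n})$. Its next derivative is therefore $O(h)$, and Taylor's formula controls both errors. No binomial moment identities, comparison of two Bernstein polynomials, or difference quotients of $\sigma$ are needed, and no approximation theorem is quoted.

The ingredients have earlier sources. The probabilistic method goes back to Bernstein, and the estimate by the modulus of continuity to Popoviciu; see [6]. Representing the derivative with a uniform variable is the probabilistic form of Kantorovich's operator; see [2]. Rolnick and Tegmark [11, Section 4.2] prescribe the Taylor coefficients of a network by a Vandermonde matrix, and Huang [5, Section 2] matches Taylor coefficients to get approximation near a point. Our contribution is to arrange these ideas so that the derivative needs no separate estimate at either stage.

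## 2. Preliminaries

Throughout, $n\ge2$, $r\in\{0,1\}$, and $\sigma$ and $a$ are as in (1.1). We write $\|\cdot\|$ for the supremum norm on $[0,1]$. Constants in $O(\cdot)$ may depend on everything except $h$ and $x$. The Bernstein polynomial of $f$ is

$$B_nf(x)=\sum_{k=0}^n f\Big(\frac kn\Big)\binom nk x^k(1-x)^{n-k}.$$

**Definition 2.1.** *For $f\in C^1[0,1]$ and $\delta>0$, let*

$$\omega_r(f,\delta)=\sup\big\{|f^{(r)}(x)-f^{(r)}(y)|:\ x,y\in[0,1],\ |x-y|\le\delta\big\}.$$

By continuity, the strict inequality $|x-y|<\delta$ used in [4] gives the same number. Cutting the segment from $x$ to $y$ into $\lfloor |y-x|/\delta\rfloor+1$ equal parts shows that

$$|f^{(r)}(y)-f^{(r)}(x)|\le\Big(1+\frac{|y-x|}{\delta}\Big)\,\omega_r(f,\delta). \tag{2.1}$$

In particular, $\omega_r(f,\delta)>0$ unless $f^{(r)}$ is constant.

## 3. Main results

We begin with the estimate for the Bernstein polynomial and its derivative.

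**Theorem 3.1.** *For $f\in C^1[0,1]$ and $r=0,1$,*

$$\|f^{(r)}-(B_nf)^{(r)}\|\le2\,\omega_r\Big(f,\frac1{\sqrt n}\Big).$$

*Proof.* Fix $x\in[0,1]$. Let $X_1,\dots,X_n,U$ be independent, where each $X_i$ is $1$ with probability $x$ and $0$ otherwise, and $U$ is uniform on $[0,1]$. Put $S=X_1+\dots+X_{n-1}$ and

$$Y_0=\frac{S+X_n}{n},\qquad Y_1=\frac{S+U}{n}.$$

Then $B_nf(x)=\mathbb E f(Y_0)$. Differentiating term by term gives

$$(B_nf)'(x)=\sum_{k=0}^{n-1}n\Big[f\Big(\frac{k+1}n\Big)-f\Big(\frac kn\Big)\Big]\binom{n-1}{k}x^k(1-x)^{n-1-k}=\mathbb E f'(Y_1),$$

because $n[f(\frac{k+1}n)-f(\frac kn)]=\mathbb Ef'(\frac{k+U}n)$.

For either $r$, the variable $n(Y_r-x)$ is a sum of $n$ independent terms in $[-1,1]$, of which the first $n-1$, namely $X_i-x$, have mean zero. The cross terms in its square thus have mean zero, and so $\mathbb E(Y_r-x)^2\le1/n$. By (2.1) and the Cauchy–Schwarz inequality,

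$$|\mathbb Ef^{(r)}(Y_r)-f^{(r)}(x)|\le\big(1+\sqrt n\,\mathbb E|Y_r-x|\big)\,\omega_r\Big(f,\frac1{\sqrt n}\Big)\le2\,\omega_r\Big(f,\frac1{\sqrt n}\Big).\qquad\square$$

Next we construct the network.

**Theorem 3.2.** *Let $F\in C^{n+1}[0,1]$. For each $h\in(0,1]$, exactly one network (1.1) satisfies $N_{n,h}^{(m)}(0)=F^{(m)}(0)$ for $0\le m\le n$. For this network and $r=0,1$,*

$$\|F^{(r)}-N_{n,h}^{(r)}\|\le\frac{\|F^{(n+1)}\|}{(n+1-r)!}+O(h).$$

*Proof.* With $0^0=1$, the conditions at the origin read

$$\sum_{j=0}^n j^m c_j=\frac{F^{(m)}(0)}{h^m\,\sigma^{(m)}(a)},\qquad m=0,\dots,n. \tag{3.1}$$

The Vandermonde matrix $(j^m)$ is invertible and does not depend on $h$. Hence there is a unique solution, and $c_j=O(h^{-n})$. Since $\sigma^{(n+1)}$ is bounded on $[a,a+n]$,

$$N_{n,h}^{(n+1)}(x)=h^{n+1}\sum_{j=0}^nc_j\,j^{n+1}\sigma^{(n+1)}(jhx+a)=O(h)$$

on $[0,1]$. The derivatives of $F-N_{n,h}$ of orders $0,\dots,n$ vanish at the origin, so Taylor's formula gives

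$$\|(F-N_{n,h})^{(r)}\|\le\frac{\|(F-N_{n,h})^{(n+1)}\|}{(n+1-r)!}\le\frac{\|F^{(n+1)}\|}{(n+1-r)!}+O(h).\qquad\square$$

The theorem of Hahm and Hong now follows.

**Theorem 3.3.** *For every $f\in C^1[0,1]$ there are networks (1.1) such that*

$$\|f^{(r)}-N_{n,h}^{(r)}\|\le2\,\omega_r\Big(f,\frac1{\sqrt n}\Big)+O(h),\qquad r=0,1. \tag{3.2}$$

*For all sufficiently small $h>0$, they satisfy*

$$\|f-N_{n,h}\|\le3\,\omega_0\Big(f,\frac1{\sqrt n}\Big) \tag{3.3}$$

*and, unless $f$ is a polynomial of degree exactly one,*

$$\|f'-N_{n,h}'\|\le3\,\omega_1\Big(f,\frac1{\sqrt n}\Big)\le3\,\omega_1\Big(f,\frac1{\sqrt{n-1}}\Big). \tag{3.4}$$

*Proof.* Apply Theorem 3.2 to $F=B_nf$, for which $F^{(n+1)}=0$. Together with Theorem 3.1, this gives (3.2). If $f^{(r)}$ is not constant, then $\omega_r(f,1/\sqrt n)$ is positive and exceeds the term $O(h)$ for small $h$. If $f$ is constant, the solution of (3.1) is $c_0=f(0)/\sigma(a)$, $c_1=\dots=c_n=0$, and $N_{n,h}=f$. $\square$

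This completes the proof of the main theorem. The next two remarks compare it with the statement in [4].

**Remark 3.4.** The exception in (3.4) is missing from [4], but it cannot be removed. Take $f(x)=x$, $\sigma(x)=e^x$ and $a=0$. Then $\omega_1(f,\delta)=0$, so (3.4) with any constant would force $\sum_{j=1}^n jh\,c_je^{jhx}=1$ on $[0,1]$. This contradicts the linear independence of $1,e^{hx},\dots,e^{nhx}$. The argument in [4] gives the two bounds with an added $\epsilon>0$, and then lets $\epsilon\to0$ although the network depends on $\epsilon$. Those bounds with $\epsilon$ follow from (3.2) for every $f$.

**Remark 3.5.** Our network has the same neurons as the one in [4], and the proof also covers the outer coefficients chosen there. If $B_nf=\sum_i\alpha_ix^i$, that network is

$$\widetilde N(x)=\sum_{i=0}^n\frac{\alpha_i}{h^i\sigma^{(i)}(a)}\sum_{j=0}^i(-1)^{i-j}\binom ij\sigma(jhx+a).$$

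Its coefficients are $O(h^{-n})$, so $\widetilde N^{(n+1)}=O(h)$ as before. The sum $\sum_j(-1)^{i-j}\binom ijj^m$ is $0$ for $i>m$ and $m!$ for $i=m$. Hence $\widetilde N^{(m)}(0)=(B_nf)^{(m)}(0)+O(h)$ for $m\le n$, and Taylor's formula gives Theorem 3.3 for $\widetilde N$ as well.

Theorem 3.2 does not require $F$ to be a polynomial, and another choice of $F$ gives a better order. The following result is not needed for Theorem 3.3. It adapts a classical route to Jackson's theorem, in which one smooths with a kernel of exponential type and truncates the Taylor series; compare Bagby, Bos and Levenberg [3]. Here the network takes the place of the Taylor polynomial.

**Theorem 3.6.** *There is an absolute constant $C$ such that, for every $f\in C^1[0,1]$, there are networks (1.1) with*

$$\|f^{(r)}-N_{n,h}^{(r)}\|\le C\,\omega_r\Big(f,\frac1n\Big)+O(h),\qquad r=0,1.$$

*Proof.* Write $w_r=\omega_r(f,1/n)$. Extend $f'$ to an even function of period 2, and extend $f$ as its primitive. Between consecutive integers, $f^{(r)}$ is a translated or reflected copy of the original, up to sign and an additive constant. Its oscillation on each interval $[i/n,(i+1)/n]$, $i\in\mathbb Z$, is therefore at most $w_r$, and

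$$|f^{(r)}(x-t/n)-f^{(r)}(x)|\le(|t|+2)\,w_r,\qquad x,t\in\mathbb R. \tag{3.5}$$

Let $s(t)=(\sin t)/t=\int_0^1\cos(ut)\,du$. Differentiating under the integral and integrating by parts once, we get $|s^{(k)}(t)|\le\min(1,2/|t|)$ for all $k\ge0$. Put $K(t)=\gamma\,s(t/12)^4$, with $\gamma$ chosen so that $\int_{\mathbb R}K=1$. By Leibniz's rule,

$$|K^{(k)}(t)|\le3^{-k}M(t),\qquad M(t)=\gamma\min(1,24/|t|)^4. \tag{3.6}$$

Define $F(x)=\int_{\mathbb R}f(x-t/n)K(t)\,dt$. Since $f'$ is bounded, (3.6) allows us to differentiate this convolution, putting $r$ derivatives on $f$ and $k$ on the kernel. As $\int_{\mathbb R}K^{(k)}=0$ for $k\ge1$,

$$\int_{\mathbb R}\big[f^{(r)}(x-t/n)-f^{(r)}(x)\big]K^{(k)}(t)\,dt=\begin{cases}F^{(r)}(x)-f^{(r)}(x),&k=0,\\ n^{-k}F^{(r+k)}(x),&k\ge1.\end{cases}$$

By (3.5) and (3.6), the integral is at most $3^{-k}Aw_r$ in absolute value, where $A=\int_{\mathbb R}(|t|+2)M(t)\,dt<\infty$. Taking $k=0$ gives $\|F^{(r)}-f^{(r)}\|\le Aw_r$. Taking $k=n+1-r\ge n$ and using $k!\ge(k/e)^k\ge(n/3)^k$ gives $\|F^{(n+1)}\|/k!\le Aw_r$. Theorem 3.2 now yields the claim with $C=2A$. $\square$

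## 4. Numerical results

We illustrate Theorem 3.3 with the test case of [4], namely $f(x)=e^{-x^2}$, $\sigma=\cos$ and $a=\pi/4$. For $n=2$ we have $B_2f(x)=1-px-qx^2$, where $p=2-2e^{-1/4}$ and $q=2e^{-1/4}-1-e^{-1}$. The solution of (3.1) is

$$c_0=\sqrt2\Big(1-\frac{3p}{2h}+\frac q{h^2}\Big),\qquad c_1=2\sqrt2\Big(\frac ph-\frac q{h^2}\Big),\qquad c_2=\sqrt2\Big(\frac q{h^2}-\frac p{2h}\Big).$$

These formulas display the growth $O(h^{-n})$ used in Theorem 3.2. For $h=0.1$, the network with three neurons has the following values, rounded to three decimals.

| $x$ | $f(x)$ | $N_{2,h}(x)$ | $f'(x)$ | $N_{2,h}'(x)$ |
|---|---|---|---|---|
| $0$ | $1.000$ | $1.000$ | $0.000$ | $-0.442$ |
| $1/2$ | $0.779$ | $0.734$ | $-0.779$ | $-0.619$ |
| $1$ | $0.368$ | $0.386$ | $-0.736$ | $-0.766$ |

## References

1. A. M. Acu and I. Raşa, *Estimates for the differences of positive linear operators and their derivatives*, arXiv:1810.08839.
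2. J. A. Adell, J. T. Alcalá and C. Sangüesa, *Random positive linear operators and their applications to nonparametric statistics*, arXiv:2508.13931.
3. T. Bagby, L. Bos and N. Levenberg, *Multivariate simultaneous approximation*, Constructive Approximation 18 (2002), 569–577.
4. N. Hahm and B. I. Hong, *Approximation order to a function in $C^1[0,1]$ and its derivative by a feedforward neural network*, J. Appl. Math. & Informatics 27 (2009), 139–147.
5. C. Huang, *Understanding two-layer neural networks with smooth activation functions*, arXiv:2507.14177.
6. G. G. Lorentz, *Bernstein Polynomials*, Chelsea, 1986.
7. H. N. Mhaskar, *Neural networks for optimal approximation of smooth and analytic functions*, Neural Computation 8 (1996), 164–177.
8. E. Ostrovsky and L. Sirota, *Non-uniform non-asymptotical sharp estimate for the rate of convergence for Bernstein's polynomial approximation, with bilateral constant evaluation*, arXiv:1508.06933.
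9. J. Park and S. Wojtowytsch, *Qualitative neural network approximation over $\mathbb R$ and $\mathbb C$: Elementary proofs for analytic and polynomial activation*, arXiv:2203.13410.
10. A. Pinkus, *Approximation theory of the MLP model in neural networks*, Acta Numerica 8 (1999), 143–195.
11. D. Rolnick and M. Tegmark, *The power of deeper networks for expressing natural functions*, ICLR 2018, arXiv:1705.05502.
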